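\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathcal{N}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\WW}{\mathbb{W}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\osc}{\operatorname{osc}}

\title{A Short Proof of the Min-Sum Error Characterization\\
for Laplacian Solvers and Flow Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rebeschini and Tatikonda expressed the error of the Min-Sum algorithm for
voltages and electric flows through random walks: ordinary walks on computation
trees for general weighted graphs, and non-backtracking walks for regular
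graphs. This paper derives these results from one local identity. A suitable
residual of each message obeys the same linear recursion as the quadratic
coefficient of that message. The ratio of the two is therefore a weighted
average of the true voltages over the endpoints of non-backtracking paths. On a
regular graph with equal edge weights the average is uniform. Applying the same
formula to the computation tree gives the characterization for general graphs.
The proof also evaluates in closed form two constants whose published values
need correction. The running time bounds of the original paper follow under
unchanged hypotheses.
\end{abstract}

\section{Introduction}

\underline{Voltage and flow problems.} When currents are injected at the nodes
of a resistor network, the resulting voltages solve a Laplacian system, and the
currents on the edges solve a constrained quadratic program. Rebeschini and
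Tatikonda \cite{RT} applied the Min-Sum algorithm to both problems. Their main
result is an exact description of the error after $t$ iterations. For general
weighted graphs it involves the inverse of a grounded Laplacian on the
computation tree \cite[Theorems 23 and 28, Lemma 24]{RT}. For regular graphs it
involves non-backtracking walks on the graph itself \cite[Lemmas 6 and 9]{RT},
and it yields their running time bounds \cite[Theorems 15 and 18]{RT}.

\medskip\noindent
\underline{Previous literature.} The proof in \cite{RT} is the only one we know
of. It identifies each output with the solution of an optimization problem on a
computation tree, following Weiss and Freeman \cite{WF}. It then finds a
perturbation of the initial messages that makes the output exact, integrates the
sensitivity to this perturbation, and converts the result into hitting
probabilities. This is done once for flows and once for voltages. The regular
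case further requires a network reduction, the solution of an inhomogeneous
gambler's ruin problem with killing, and estimates for a second-order recurrence
with variable coefficients.

Several ingredients of our argument appear in the work of Moallemi and Van Roy.
In \cite{MVR09} they expand the linear coefficients of quadratic messages over
non-backtracking walks with product weights, building on the walk-sums of
\cite{MJW}. In \cite{MVR06} they write consensus messages as weighted averages,
and use the fact that on a regular graph the quadratic coefficients follow a
scalar recursion. Our residual is the quantity by which \cite{MVR10} measures
the quality of the initial messages, and that paper shows that it stays zero if
it starts at zero. Electrical interpretations of Gaussian messages, and the
Legendre duality behind Proposition \ref{prop:dual} below, are developed by
Vontobel and Loeliger \cite{VL}. We do not assume any result from these papers.

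\medskip\noindent
\underline{Results.} We prove one formula for the voltage and flow errors on any
weighted graph (Theorem \ref{thm:paths}). From it we read off the results for
cycles (Lemma \ref{lem:cycle}), for regular graphs (Lemma \ref{lem:regular}),
and for computation trees (Theorem \ref{thm:tree}). The running time bounds
follow (Theorems \ref{thm:timeV} and \ref{thm:timeF}).

One statement differs from the original. Lemma 9 of \cite{RT} contains two
recursively defined constants $b_{d,t}$ and $c_{d,t}$, and with their printed
values it fails on $K_{3,3}$. We prove it with the correct values, which satisfy
all the inequalities that \cite{RT} states for these constants.

\medskip\noindent
\underline{Novelty in the analysis.} The simplification has two sources.
\begin{enumerate}
\item \underline{One recursion.} By Kirchhoff's law, the residuals and the
quadratic coefficients solve the same homogeneous recursion. Their ratio is thus
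an average, already normalized. In the regular case its weights cancel, so there
is no hitting probability to compute and no recurrence to estimate. The same
ratio gives both the voltage error and the flow error.
\item \underline{The tree as an instance.} The computation tree is itself a
weighted graph, so our formula applies to it. This recovers the general
characterization without perturbations or optimization problems on the tree.
\end{enumerate}

\noindent
\underline{Structure of the paper.} Sections \ref{sec:problems} and
\ref{sec:minsum} recall the problems and the algorithms. Section
\ref{sec:regular} states the error formulas for regular graphs and deduces the
convergence results. Section \ref{sec:general} proves all the error formulas.
Appendix \ref{app:constants} checks the constants on an example.

\begin{remark}[Notation]
The set of neighbors of $v$ is $\N(v)$. In a formula concerning an ordered pair
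of neighbors $(v,w)$, the symbol $\sum_z$ means a sum over
$z\in\N(w)\setminus\{v\}$. Empty sums are zero. A path $(v_0,\dots,v_k)$ has
length $k$ and may repeat vertices. It is \emph{non-backtracking} if
$v_{i-1}\ne v_{i+1}$ for $0<i<k$. Superscripts on messages denote time.
\end{remark}

\section{Voltage and Flow Problems}\label{sec:problems}

Let $G=(V,E,W)$ be a finite connected simple graph with $n$ vertices, $m\ge1$
edges, and weights $W_{vw}=W_{wv}>0$ on its edges. Its Laplacian acts by
$(L\nu)_v=\sum_{w\in\N(v)}W_{vw}(\nu_v-\nu_w)$. Fix external currents
$b\in\mathbb{R}^V$ with $\sum_v b_v=0$.

\medskip\noindent
\underline{Voltage problem.} The task is to solve $L\nu=b$. Solutions differ by
constants, and $\nu^\star$ denotes the one whose entries sum to zero.

\medskip\noindent
\underline{Flow problem.} Orient the edges arbitrarily to obtain $\vec E$. For
$e=(v,w)\in\vec E$, the incidence matrix $A$ has $A_{ve}=1$, $A_{we}=-1$, and
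zeros elsewhere in column $e$. The diagonal matrix $R$ has $R_{ee}=1/W_{vw}$.
The task is to minimize $\frac12x^TRx$ subject to $Ax=b$. The minimizer is
\[
 x^\star_e=W_{vw}(\nu^\star_v-\nu^\star_w),
\]
because $Ax^\star=L\nu^\star=b$ and the gradient $Rx^\star=A^T\nu^\star$ is
orthogonal to $\ker A$.

\section{Min-Sum Algorithm}\label{sec:minsum}

Each ordered pair of neighbors $(v,w)$ carries a quadratic message, sent to $v$
along the edge $e$ that joins it to $w$. The recursions below are Algorithms 3
and 5 of \cite{RT}, with the initial conditions studied there. Our
$C_{vw},h_{vw},R_{vw},r_{vw}$ are their
$W_{e\to v},w_{e\to v},R_{e\to v},r_{e\to v}$.

\subsection{Min-Sum for the Voltage Problem}

The message at time $s$ is $y\mapsto\frac12C^s_{vw}y^2+h^s_{vw}y$. Initially
$C^0_{vw}=W_{vw}$ and $h^0_{vw}=0$. For $s\ge1$,
\begin{equation}\label{eq:update}
 \theta^s_{vw}:=\frac{W_{vw}}{W_{vw}+\sum_zC^{s-1}_{wz}},\qquad
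 C^s_{vw}=\theta^s_{vw}\sum_zC^{s-1}_{wz},\qquad
 h^s_{vw}=\theta^s_{vw}\Big(\sum_zh^{s-1}_{wz}-b_w\Big).
\end{equation}
By induction, $\theta^s_{vw}>0$ and $0\le C^s_{vw}\le W_{vw}$. The output at
time $t$, defined when its denominator is nonzero, is
\begin{equation}\label{eq:outV}
 \hat\nu^t_v=\frac{b_v-\sum_{w\in\N(v)}h^t_{vw}}{\sum_{w\in\N(v)}C^t_{vw}}.
\end{equation}

\subsection{Min-Sum for the Flow Problem}

This algorithm is defined in \cite{RT} for graphs with no vertex of degree one.
Put $a_{vw}:=A_{ve}$, where $e$ joins $v$ and $w$, so that
$a_{vw}=-a_{wv}=\pm1$. Initially $R^0_{vw}=1/W_{vw}$ and $r^0_{vw}=0$. For
$s\ge1$,
\[
 R^s_{vw}=\frac1{W_{vw}}+\frac1{\sum_z1/R^{s-1}_{wz}},\qquad
 r^s_{vw}=a_{vw}\,
 \frac{b_w+\sum_za_{wz}r^{s-1}_{wz}/R^{s-1}_{wz}}{\sum_z1/R^{s-1}_{wz}}.
\]
The output on $e=(v,w)\in\vec E$ is
$\hat x^t_e=-(r^t_{vw}+r^t_{wv})/(R^t_{vw}+R^t_{wv}-1/W_{vw})$. These messages
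are the voltage messages in other coordinates.

\begin{proposition}\label{prop:dual}
We have $R^s_{vw}=1/C^s_{vw}$ and $r^s_{vw}=-a_{vw}h^s_{vw}/C^s_{vw}$. Hence,
for $e=(v,w)\in\vec E$,
\begin{equation}\label{eq:outF}
 \hat x^t_e=\frac1{\rho^t_e}
 \Big(\frac{h^t_{vw}}{C^t_{vw}}-\frac{h^t_{wv}}{C^t_{wv}}\Big),
 \qquad
 \rho^t_e:=\frac1{C^t_{vw}}+\frac1{C^t_{wv}}-\frac1{W_{vw}}>0.
\end{equation}
\end{proposition}

\begin{proof}
The identities hold at $s=0$. No sum in \eqref{eq:update} is empty, so all
$C^s_{vw}$ are positive, and
\begin{equation}\label{eq:series}
 \frac1{C^s_{vw}}=\frac1{W_{vw}}+\frac1{\sum_zC^{s-1}_{wz}},\qquad
 -\frac{h^s_{vw}}{C^s_{vw}}=\frac{b_w-\sum_zh^{s-1}_{wz}}{\sum_zC^{s-1}_{wz}}.
\end{equation}
By the induction hypothesis the right-hand sides are $R^s_{vw}$ and
$a_{vw}r^s_{vw}$.
\end{proof}

From now on we use only \eqref{eq:update}--\eqref{eq:series}. If the graph has
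vertices of degree one, we take \eqref{eq:outF} as the definition of
$\hat x^t_e$ whenever $C^t_{vw},C^t_{wv}>0$.

\section{Results for $d$-Regular Graphs}\label{sec:regular}

We state the error formulas and then derive the convergence results. Lemmas
\ref{lem:cycle} and \ref{lem:regular} are proved in Section \ref{sec:proofs}.

\subsection{Error Characterization}

\begin{lemma}[Regular graphs, $d=2$]\label{lem:cycle}
Let $G$ be a weighted cycle with vertices labeled consecutively modulo $n$. For
integers $i<j$ put $\ell(i,j):=\sum_{k=i}^{j-1}1/W_{k,k+1}$. If $t\ge0$ and
$e\in\vec E$ joins $v$ and $v+1$, then
\begin{align*}
 \nu^\star_v-\hat\nu^t_v
 &=\frac{\ell(v,v+t+1)\,\nu^\star_{v-t-1}+\ell(v-t-1,v)\,\nu^\star_{v+t+1}}
        {\ell(v-t-1,v+t+1)},\\
 x^\star_e-\hat x^t_e
 &=A_{ve}\,\frac{\nu^\star_{v-t}-\nu^\star_{v+t+1}}{\ell(v-t,v+t+1)}.
\end{align*}
\end{lemma}

On a $d$-regular graph, let $(Y_0,\dots,Y_t)$ be a uniformly chosen
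non-backtracking path with $Y_0=v$. For $u\in V$, $w\in\N(v)$ and $t\ge1$, set
\[
 P^{(t)}_{vu}:=\mathbf P(Y_t=u),\qquad
 P^{(t,w)}_{vu}:=\mathbf P(Y_t=u\mid Y_1\ne w),\qquad
 \kappa_t:=1+2\sum_{k=1}^t(d-1)^{-k}.
\]

\begin{lemma}[Regular graphs, $d\ge3$, equal weights]\label{lem:regular}
Let $G$ be $d$-regular, $d\ge3$, with all weights equal to $\omega$. For
$t\ge1$, $v\in V$ and $e=(v,w)\in\vec E$,
\[
 \nu^\star_v-\hat\nu^t_v=(P^{(t+1)}\nu^\star)_v,\qquad
 x^\star_e-\hat x^t_e=\frac{\omega}{\kappa_t}
 \Big((P^{(t,w)}\nu^\star)_v-(P^{(t,v)}\nu^\star)_w\Big).
\]
\end{lemma}

\begin{remark}[The constants]\label{rem:constants}
Lemma 9 of \cite{RT} writes the two prefactors as $1/b_{d,t}$ and
$\omega(d-1)/(d\,c_{d,t})$. The correct values are therefore
\[
 b_{d,t}=1,\qquad
 c_{d,t}=\frac{d-1}{d}\,\kappa_t\in\Big[1+\frac1d,\ 1+\frac1{d-2}\Big).
\]
They satisfy the bounds asserted in \cite[Proposition 8]{RT}, namely
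$\frac{d-2}{d-1}\le b_{d,t}\le c_{d,t}\le1+\varepsilon_d<4$ and $c_{d,t}\ge1$,
with $\varepsilon_d=1/(d-2)$. They differ from the values given by the recursion
printed there; see Appendix \ref{app:constants}.
\end{remark}

\subsection{Convergence Results for the Voltage Problem}

On a cycle with equal weights, Lemma \ref{lem:cycle} gives $\hat\nu^t=0$
whenever $n$ divides $t+1$. So the output does not converge to $\nu^\star$
unless $b=0$.

Now take the setting of Lemma \ref{lem:regular}. Write
$\|\nu\|_L^2:=\nu^TL\nu$ and $\osc(\nu):=\max\nu-\min\nu$. For probability
vectors $\mu,\mu'$ put $\|\mu-\mu'\|_{TV}:=\frac12\sum_u|\mu_u-\mu'_u|$.
Subtracting from $\nu$ the midpoint of its range shows that
\begin{equation}\label{eq:tv}
 \Big|\sum_u(\mu_u-\mu'_u)\nu_u\Big|\le\|\mu-\mu'\|_{TV}\osc(\nu).
\end{equation}
Following \cite{RT}, for a stochastic matrix $M$ with rows $M_v$ define (with
$0/0:=0$)
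\[
 \|\nu\|_{L,M}^2:=\sum_{\{v,w\}\in E}W_{vw}
 \frac{((M\nu)_v-(M\nu)_w)^2}{\|M_v-M_w\|_{TV}^2},\qquad
 \gamma(t):=\max_{\{v,w\}\in E}\|P^{(t)}_v-P^{(t)}_w\|_{TV}.
\]
Below, $\alpha,\beta,\delta$ are positive constants independent of $n$ and $m$,
and $0<\varepsilon\le1/2$.

\begin{theorem}[Min-Sum voltage, running time]\label{thm:timeV}
In the setting of Lemma \ref{lem:regular},
\[
 \|\nu^\star-\hat\nu^t\|_L
 \le\gamma(t+1)\,\|\nu^\star\|_{L,P^{(t+1)}}
 \le\gamma(t+1)\sqrt{\omega m}\,\osc(\nu^\star).
\]
Suppose that $\|\nu^\star\|_{L,P^{(t)}}\le\delta\|\nu^\star\|_L$ for all $t$.
Then Min-Sum reaches $\|\nu^\star-\hat\nu^t\|_L\le\varepsilon\|\nu^\star\|_L$ in
time $O(m\log(1/\varepsilon))$ if $\gamma(t)\le\alpha e^{-\beta t}$ for all $t$,
and in time $O(m/\varepsilon^{1/\beta})$ if $\gamma(t)\le\alpha/t^\beta$ for all
$t$.
\end{theorem}

\begin{proof}
The error is $P^{(t+1)}\nu^\star$. After squaring, both inequalities hold edge
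by edge, the second by \eqref{eq:tv}. It therefore suffices to iterate until
$\delta\gamma(t+1)\le\varepsilon$. An iteration costs $O(m)$ operations, since
each sum in \eqref{eq:update} is a sum over all of $\N(w)$ minus one term.
\end{proof}

\subsection{Convergence Results for the Flow Problem}

On a cycle with largest weight $\omega_M$, Lemma \ref{lem:cycle} gives
$\|x^\star-\hat x^t\|_\infty\le\frac{2\omega_M}{2t+1}\|\nu^\star\|_\infty$. For
fixed $\omega_M$, accuracy $\varepsilon\|\nu^\star\|_\infty$ thus takes time
$O(m/\varepsilon)$. For $d\ge3$ let
$\widetilde\gamma(t):=\max_{\{v,w\}\in E}\|P^{(t,w)}_v-P^{(t,v)}_w\|_{TV}$.

\begin{theorem}[Min-Sum flow, running time]\label{thm:timeF}
In the setting of Lemma \ref{lem:regular},
\[
 \|x^\star-\hat x^t\|_\infty
 \le2\omega\,\frac{d-1}{d+1}\,\widetilde\gamma(t)\,\|\nu^\star\|_\infty.
\]
Suppose that $\omega$ is independent of $n$ and $m$. Then Min-Sum reaches
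$\|x^\star-\hat x^t\|_\infty\le\varepsilon\|\nu^\star\|_\infty$ in time
$O(m\log(1/\varepsilon))$ if $\widetilde\gamma(t)\le\alpha e^{-\beta t}$ for all
$t$, and in time $O(m/\varepsilon^{1/\beta})$ if
$\widetilde\gamma(t)\le\alpha/t^\beta$ for all $t$.
\end{theorem}

\begin{proof}
Combine Lemma \ref{lem:regular} with \eqref{eq:tv},
$\osc(\nu^\star)\le2\|\nu^\star\|_\infty$ and
$\kappa_t\ge\kappa_1=\frac{d+1}{d-1}$. Again an iteration costs $O(m)$.
\end{proof}

\begin{remark}[Averaged outputs]
For $t\ge2$, the averaged outputs of \cite{RT}, formed with the corrected
constants, are $\frac12(\hat\nu^{t-1}+\hat\nu^t)$ and
$(\kappa_{t-1}\hat x^{t-1}+\kappa_t\hat x^t)/(\kappa_{t-1}+\kappa_t)$. By
linearity they satisfy Lemma \ref{lem:regular} with each of $P^{(t+1)}$,
$P^{(t,\cdot)}$ and $\kappa_t$ replaced by its mean with the preceding term.
Both theorems then hold with the same replacements and the same proofs.
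\end{remark}

\section{Results for General Weighted Graphs}\label{sec:general}

We prove the error formula on an arbitrary weighted graph, and apply it first to
regular graphs and then to computation trees.

\subsection{Error Characterization}

Let $\Gamma^t_{vw}$ be the set of non-backtracking paths
$p=(v_0,\dots,v_{t+1})$ with $v_0=v$ and $v_1=w$, and let
$\Gamma^t_v:=\bigcup_{w\in\N(v)}\Gamma^t_{vw}$. Give such a path the positive
weight
\[
 \pi(p):=\theta^t_{v_0v_1}\,\theta^{t-1}_{v_1v_2}\cdots\theta^1_{v_{t-1}v_t}\,
 W_{v_tv_{t+1}}.
\]
Write $\langle\nu\rangle^t_{vw}$ and $\langle\nu\rangle^t_v$ for the weighted
average $\sum_p\pi(p)\nu_{v_{t+1}}/\sum_p\pi(p)$, taken over $\Gamma^t_{vw}$ and
over $\Gamma^t_v$ respectively.

\begin{theorem}[Path formula]\label{thm:paths}
Let $\nu$ be any solution of $L\nu=b$. For $t\ge0$, $v\in V$ and
$e=(v,w)\in\vec E$,
\begin{equation}\label{eq:main}
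 \nu_v-\hat\nu^t_v=\langle\nu\rangle^t_v,\qquad
 W_{vw}(\nu_v-\nu_w)-\hat x^t_e
 =\frac{\langle\nu\rangle^t_{wv}-\langle\nu\rangle^t_{vw}}{\rho^t_e}.
\end{equation}
Each output is defined exactly when the sets of paths in its formula are
nonempty.
\end{theorem}

\begin{proof}
For every ordered pair of neighbors define the current and the residual
\[
 x_{vw}:=W_{vw}(\nu_v-\nu_w),\qquad
 g^s_{vw}:=C^s_{vw}\nu_v+h^s_{vw}-x_{vw}.
\]
Fix $s\ge1$, and abbreviate $\theta:=\theta^s_{vw}$ and
$S:=\sum_zC^{s-1}_{wz}$. From $W_{vw}=\theta(W_{vw}+S)$ we get
$x_{vw}=\theta(x_{vw}+S\nu_v-S\nu_w)$. Kirchhoff's law $(L\nu)_w=b_w$ says that
$b_w+x_{vw}=\sum_zx_{wz}$. With \eqref{eq:update}, these two facts give
\begin{equation}\label{eq:key}
 g^s_{vw}=\theta\Big(S\nu_w+\sum_zh^{s-1}_{wz}-b_w-x_{vw}\Big)
 =\theta^s_{vw}\sum_zg^{s-1}_{wz}.
\end{equation}
This is the recursion that $C$ satisfies in \eqref{eq:update}. The initial
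values are $C^0_{vw}=W_{vw}$ and $g^0_{vw}=W_{vw}\nu_w$, so iterating gives
\[
 C^t_{vw}=\sum_{p\in\Gamma^t_{vw}}\pi(p),\qquad
 g^t_{vw}=\sum_{p\in\Gamma^t_{vw}}\pi(p)\,\nu_{v_{t+1}}.
\]
In particular, $C^t_{vw}>0$ exactly when $\Gamma^t_{vw}\ne\varnothing$. Finally,
insert the definition of $g$ and use \eqref{eq:outV} and \eqref{eq:outF}. As
$\sum_{w\in\N(v)}x_{vw}=b_v$ and $x_{wv}=-x_{vw}$, we obtain
\[
 \langle\nu\rangle^t_v
 =\frac{\sum_{w\in\N(v)}g^t_{vw}}{\sum_{w\in\N(v)}C^t_{vw}}
 =\nu_v-\hat\nu^t_v,\qquad
 \langle\nu\rangle^t_{wv}-\langle\nu\rangle^t_{vw}
 =\frac{g^t_{wv}}{C^t_{wv}}-\frac{g^t_{vw}}{C^t_{vw}}
 =\rho^t_e\,(x_{vw}-\hat x^t_e).\qedhere
\]
\end{proof}

\subsection{Proofs of Results for $d$-Regular Graphs}\label{sec:proofs}

Both proofs apply \eqref{eq:main} with $\nu=\nu^\star$.

\begin{proof}[Proof of Lemma \ref{lem:cycle}]
Each set $\Gamma^t_{v,v\pm1}$ consists of one path, which ends at $v\pm(t+1)$
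and has weight $C^t_{v,v\pm1}$. By \eqref{eq:series},
$1/C^t_{v,v+1}=\ell(v,v+t+1)$ and $1/C^t_{v,v-1}=\ell(v-t-1,v)$. This gives the
voltage formula. For the flow, the path in $\Gamma^t_{v+1,v}$ ends at $v-t$, and
$\rho^t_e=\ell(v-t,v+t+1)$. Reversing $e$ changes the sign of the error.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
By \eqref{eq:series} and induction,
$1/C^s_{vw}=\omega^{-1}\sum_{k=0}^s(d-1)^{-k}$ for every pair $(v,w)$. Hence
$\rho^t_e=\kappa_t/\omega$, and $\theta^s_{vw}$ depends only on $s$. All paths
of length $t+1$ then have the same weight, so
$\langle\nu^\star\rangle^t_v=(P^{(t+1)}\nu^\star)_v$. Deleting the first vertex
of a uniform path in $\Gamma^t_{wv}$ leaves a uniform non-backtracking path of
length $t$ from $v$ whose first step avoids $w$. Thus
$\langle\nu^\star\rangle^t_{wv}=(P^{(t,w)}\nu^\star)_v$, and likewise
$\langle\nu^\star\rangle^t_{vw}=(P^{(t,v)}\nu^\star)_w$.
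\end{proof}

\subsection{Computation Trees and Hitting Times}

It remains to obtain the general result in the form given in \cite{RT}. Fix
$t\ge1$ and an output $\hat\nu^t_v$ or $\hat x^t_e$ that is defined. The nodes
of its computation tree $\TT$ are non-backtracking paths in $G$ of length at
most $t+1$, each joined to its one-step extensions.
\begin{itemize}
\item For $\hat\nu^t_v$, take the paths that start at $v$. The root is
$\tilde v:=(v)$.
\item For $\hat x^t_e$ with $e=(v,w)$, take the paths that start with
$\tilde v:=(w,v)$ or with $\tilde w:=(v,w)$. Add a root edge from $\tilde v$ to
$\tilde w$.
\end{itemize}
Let $\sigma(i)$ be the last vertex of the path $i$, and $|i|$ its length. An
edge $\{i,j\}$ of $\TT$ has weight $\WW_{ij}:=W_{\sigma(i)\sigma(j)}$, and
$\WW_{ij}:=0$ for non-edges. The boundary $\BB$ consists of the nodes of length
$t+1$, and it is nonempty by Theorem \ref{thm:paths}. The other nodes form the
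interior $\II$. (In \cite{RT}, the set of nodes of length $k+1$ is called
$\mathbb{V}^k$.)

Let $\LL$ be the Laplacian of $\TT$ and $\bar\LL$ its principal submatrix on
$\II$. This submatrix is positive definite, since on the connected graph $\TT$
the form $f^T\LL f$ vanishes only for constant $f$. Define
\begin{equation}\label{eq:H}
 H_k:=\nu^\star_{\sigma(k)}\quad(k\in\BB),\qquad
 H_i:=\sum_{j\in\II}\bar\LL^{-1}_{ij}\sum_{k\in\BB}\WW_{jk}\,
 \nu^\star_{\sigma(k)}\quad(i\in\II).
\end{equation}
Thus $H$ is the unique vector with these boundary values such that $\LL H=0$ on
$\II$. Only nodes $j$ of length $t$ contribute to \eqref{eq:H}, so the next two
identities are Theorems 28 and 23 of \cite{RT}.

\begin{theorem}[General weighted graphs]\label{thm:tree}
On the voltage tree and on the flow tree, respectively,
\[
 \nu^\star_v-\hat\nu^t_v=H_{\tilde v},\qquad
 x^\star_e-\hat x^t_e=W_{vw}(H_{\tilde v}-H_{\tilde w}).
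\]
\end{theorem}

\begin{proof}
Run \eqref{eq:update} on the graph $\TT$ with external currents $\LL H$.
Consider a pair $(i,j)$ such that $j$ is a one-step extension of $i$, or
$\{i,j\}$ is the root edge. We claim that at time $s=t+1-|j|$ this pair has
$h=0$, and has the same $C$ and (if $s\ge1$) the same $\theta$ as the pair
$(\sigma(i),\sigma(j))$ in $G$. For $s=0$ this is the initial condition. For
$s\ge1$ the node $j$ is interior, so its external current is zero. Its neighbors
other than $i$ are its extensions, which $\sigma$ maps bijectively onto
$\N(\sigma(j))\setminus\{\sigma(i)\}$, preserving edge weights. The claim
follows from \eqref{eq:update} by induction on $s$.

Now compare \eqref{eq:main} for $(\TT,H)$ at the root vertex or root edge with
\eqref{eq:main} for $(G,\nu^\star)$ at $v$ or $e$. The map $\sigma$ matches the
paths in the two formulas bijectively. By the claim it preserves $\pi$, and also
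$\rho^t$ in the flow case. The paths in $\TT$ end in $\BB$, where
$H_k=\nu^\star_{\sigma(k)}$. So the right-hand sides agree, and hence so do the
left-hand sides. By the claim again, the output at the root of $\TT$ at time $t$
is zero, which gives the result.
\end{proof}

The expression through hitting times follows from the classical first-step
argument \cite{DS}. Let $X$ be the walk on $\TT$ with transition probabilities
$\WW_{ij}/\LL_{ii}$, let $\mathbf P_i$ be its law from $i$, and let
$T_Z:=\min\{s\ge0:X_s\in Z\}$. Fix a node $j$ of length $t$, and let $k$ be its
only interior neighbor. The vector $f_i:=\mathbf P_i(T_j<T_\BB)$ vanishes on
$\BB$ and equals $1$ at $j$. Conditioning on the first step gives $\LL f=0$ on
$\II\setminus\{j\}$. Hence column $j$ of $\bar\LL^{-1}$ is the restriction of
$f/(\LL f)_j$ to $\II$, that is,
\[
 \bar\LL^{-1}_{ij}=\frac{f_i}{\LL_{jj}-\WW_{jk}f_k}
 =\frac{\mathbf P_i(T_j<T_\BB)}
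 {\LL_{jj}\,\big[1-\mathbf P_j(X_1=k)\,\mathbf P_k(T_j<T_\BB)\big]}.
\]
This is \cite[Lemma 24]{RT}, for both trees.

\appendix

\section{The Constants on an Example}\label{app:constants}

This appendix justifies the correction in Remark \ref{rem:constants} by running
the algorithm, without using Section \ref{sec:general}. Take $K_{3,3}$ with unit
weights. Let $\nu^\star$ equal $1$ on one side and $-1$ on the other, so that
$b=6\nu^\star$. In \eqref{eq:update}, $\theta^s$ and $C^s$ do not depend on the
pair, and $h^s_{vw}=\eta_s\nu^\star_v$ with $\eta_0=0$ and
$\eta_s=\theta^s(6-2\eta_{s-1})$. The first values are
\[
 \begin{array}{c|ccc}
  s&1&2&3\\\hline
  \theta^s&1/3&3/7&7/15\\
  C^s&2/3&4/7&8/15\\
  \eta_s&2&6/7&2
 \end{array}
\]
So $\hat\nu^3=0$, and the voltage error is $\nu^\star=P^{(4)}\nu^\star$. For
$e=(v,w)$ with $\nu^\star_v=1$ we have $x^\star_e=2$ and $\hat x^3_e=30/11$,
while $(P^{(3,w)}\nu^\star)_v-(P^{(3,v)}\nu^\star)_w=-2$. The identities of
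\cite[Lemma 9]{RT} therefore force $b_{3,3}=1$ and $c_{3,3}=11/6$, as in Remark
\ref{rem:constants}. The formulas printed in \cite[Proposition 8]{RT} give
instead
\[
 \frac14\Big(1+\frac{16}{15}\Big)\frac52-\frac18\cdot\frac{16}{15}\cdot\frac13
 =\frac{449}{360}
 \qquad\text{and}\qquad
 \frac12\Big(1+\frac78\Big)\frac52-\frac14\cdot\frac13=\frac{217}{96}.
\]

\begin{thebibliography}{9}

\bibitem{DS}
P.~G. Doyle and J.~L. Snell.
\emph{Random Walks and Electric Networks}.
Mathematical Association of America, 1984.

\bibitem{MJW}
D.~M. Malioutov, J.~K. Johnson, and A.~S. Willsky.
Walk-sums and belief propagation in Gaussian graphical models.
\emph{Journal of Machine Learning Research}, 7:2031--2064, 2006.

\bibitem{MVR06}
C.~C. Moallemi and B.~Van Roy.
Consensus propagation.
\emph{IEEE Transactions on Information Theory}, 52(11):4753--4766, 2006.
arXiv:cs/0603078.

\bibitem{MVR09}
C.~C. Moallemi and B.~Van Roy.
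Convergence of min-sum message passing for quadratic optimization.
\emph{IEEE Transactions on Information Theory}, 55(5):2413--2423, 2009.
arXiv:cs/0603058.

\bibitem{MVR10}
C.~C. Moallemi and B.~Van Roy.
Convergence of min-sum message-passing for convex optimization.
\emph{IEEE Transactions on Information Theory}, 56(4):2041--2050, 2010.
Preprint version: arXiv:0705.4253.

\bibitem{RT}
P.~Rebeschini and S.~Tatikonda.
A new approach to Laplacian solvers and flow problems.
\emph{Journal of Machine Learning Research}, 20(36):1--37, 2019.
arXiv:1611.07138.

\bibitem{VL}
P.~O. Vontobel and H.-A. Loeliger.
On factor graphs and electrical networks.
In \emph{Mathematical Systems Theory in Biology, Communications, Computation,
and Finance}. Springer, 2003.

\bibitem{WF}
Y.~Weiss and W.~T. Freeman.
Correctness of belief propagation in Gaussian graphical models of arbitrary
topology.
\emph{Neural Computation}, 13(10):2173--2200, 2001.

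\end{thebibliography}

\end{document}
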